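# Robust Cross-Validation Can Be Inconsistent in Functional Regression with Discretely Sampled Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogridis and Nagy obtained rates of convergence for thin-plate spline M-estimators whose smoothing parameter, random or not, has a prescribed order. We show that not even consistency extends to the robust cross-validation criterion proposed for these estimators. We consider $n$ Gaussian Matérn fields of order $r$ on the $d$-dimensional cube, sampled at $p$ quasi-uniform points with $\log n\ll p\ll n$, symmetric unimodal errors, and losses such as the Huber and logistic losses. If $n\gg p^{1+2r/d}$ and the grid is periodic, the cross-validated estimator converges in the prediction semi-norm to an explicit multiple $\theta$ of the true coefficient function. For cubic splines, an Ornstein–Uhlenbeck predictor and an equispaced grid with every fourth point removed, $\theta=87/80$. With unequal Riemann weights, every real $\theta$ occurs. When the spline order equals $r$, we characterize the grids on which consistency fails, and these include almost every jittered grid. Under an additional inequality linking the loss, the scale and the error law, the estimator is consistent for $n\ll p^{1+2r/d}$, so the threshold is sharp. Under the same inequality we find the smallest polynomial lower limit on the smoothing parameter that restores consistency for all $r$.

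## 1 Introduction

The functional linear model explains a scalar response by a random curve or image through
$$Y_i=\int_{\mathcal I}X_i(\mathbf t)\beta_0(\mathbf t)\,d\mathbf t+\epsilon_i,\qquad(i=1,\dots,n),\tag{1}$$
where $\mathcal I\subset\mathbb R^d$. The predictors are usually recorded at only $p$ points. A common response is to replace the integral by a Riemann sum, fit a penalized spline and select the penalty by cross-validation. Accuracy is then measured in the prediction semi-norm $\|f\|_n^2=n^{-1}\sum_i(\int_{\mathcal I}X_if)^2$.

Crambes, Kneip and Sarda (2009) justified this recipe for least squares, on equispaced grids so fine that discretization is negligible. Kalogridis and Nagy (2023), henceforth KN, allow robust losses, random fields and coarse irregular grids. For splines of order $m$, cells of equal volume and predictors that are $\kappa$-Hölder in mean square, their Section 3.2 gives
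$$\|\widehat\beta-\beta_0\|_n=O_{\mathbb P}\big(\log^3(n)\{n^{-m/(2m+d)}+p^{-\kappa/d}\}\big).\tag{2}$$
The smoothing parameter in (2) may be random, but its order is prescribed and depends on $\kappa$. In practice KN minimize a $\tau$-scale of approximate leave-one-out residuals, as do Maronna and Yohai (2013). They leave the theory of this selector as an open problem.

To our knowledge, other work does not settle it. Yan and Yao (2026) obtain minimax rates when each curve is observed with noise at its own random points. They also note a bias of the Riemann-sum criterion, but that bias vanishes as the number of points grows. Sphabmixay (2026) proves oracle inequalities for a data-driven least-squares estimator, for periodic stationary curves on a regular grid. Kepplinger and Wei (2024) study failures of robust cross-validation caused by non-convex losses. The closest idea we know comes from inverse problems, where a parameter that is optimal for prediction need not be optimal in another norm (Wahba and Wang, 1990).

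This paper shows that (2) cannot be extended to the selector of KN, even if the rate is weakened to $o_{\mathbb P}(1)$. Take cubic splines, the Huber loss, Gaussian errors, an Ornstein–Uhlenbeck predictor and equal Riemann weights, and delete every fourth point of an equispaced grid. With a standard $\tau$-scale, the cross-validated estimator satisfies
$$\|\widehat\beta-\beta_0\|_n\xrightarrow{\mathbb P}0\quad\text{if } n\asymp p^2,\qquad\qquad \big\|\widehat\beta-\tfrac{87}{80}\beta_0\big\|_n\xrightarrow{\mathbb P}0\quad\text{if } n\asymp p^4 .$$
Thus additional observations destroy consistency, although the mesh tends to zero and the loss is convex. For Matérn fields in any dimension we compute the limit on periodic grids. Under the additional inequality (A5) below, we also locate the transition.

The mechanism is as follows. With enough data, cross-validation stops smoothing and the fitted Riemann sum becomes the best quadrature rule for $X$. Unless the Riemann weights are already optimal, the fitted values must oscillate from knot to knot to correct them. The spline through these values integrates with a third set of weights, so the oscillations need not average out.

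Section 2 describes the procedure and the spline it is drawn towards. Section 3 contains the main results and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Thin-Plate Splines and Robust Cross-Validation

### 2.1 The Estimators and the Criterion

Let $\mathcal I=(0,1)^d$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal L^2(\mathcal I)$. As in the asymptotic theory of KN, the intercept is omitted and $m$ is an integer with $2m>d+1$. The cells $A_1,\dots,A_p$ partition $\mathcal I$, have volumes $\mu_j$ and contain the grid points $\mathbf t_j$. Put $\langle f,g\rangle_p=\sum_j\mu_jf(\mathbf t_j)g(\mathbf t_j)$, with norm $\|\cdot\|_p$. Where convenient, we identify a function with its vector of grid values.

For a loss $\rho$, a preliminary scale $\widehat\sigma_n$ and $\lambda>0$, the estimator $\widehat\beta_\lambda$ minimizes
$$\frac1n\sum_{i=1}^n\rho\Big(\frac{Y_i-\langle X_i,\beta\rangle_p}{\widehat\sigma_n}\Big)+\lambda J_m^2(\beta),\qquad J_m^2(\beta)=\|\beta\|_p^2+I_m^2(\beta),\tag{3}$$
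where $I_m^2(\beta)=\sum_{|\mathbf k|=m}\binom{m}{\mathbf k}\int_{\mathbb R^d}(\partial^{\mathbf k}\beta)^2$. For $y\in\mathbb R^p$, let $Sy$ be the natural thin-plate spline through $y$, that is, the interpolant minimizing $I_m$ (Duchon, 1977). The minimizer of (3) has this form.

Write $\psi=\rho'$, $\psi_\sigma(x)=\sigma\psi(x/\sigma)$, $z_i=(\mu_jX_i(\mathbf t_j))_{j\le p}$ and $y^\top\mathbf Jy=J_m^2(Sy)$. The residuals $\widehat\epsilon_i$ of (3) have weights $\omega_i=\psi_{\widehat\sigma_n}(\widehat\epsilon_i)/\widehat\epsilon_i$, defined by continuity at zero. The approximate leave-one-out residuals are
$$\widehat\epsilon_{-i}=\frac{\widehat\epsilon_i}{1-L_i},\qquad L_i=\omega_iz_i^\top\Big(\sum_k\omega_kz_kz_k^\top+2n\lambda\widehat\sigma_n^2\mathbf J\Big)^{-1}z_i\in[0,1).\tag{4}$$
The factor $n$ makes the $L_i$ the leverages of reweighted least squares for (3). It is absent from the display in KN, and our inconsistency results hold with or without it.

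Let $\chi_j(x)=1-(1-x^2/k_j^2)_+^3$, $j=1,2$, be bisquare functions with any constants $k_j>0$. The M-scale $\varsigma$ and the $\tau$-scale (Yohai and Zamar, 1988) of $x\in\mathbb R^n$ are given by
$$\frac1n\sum_i\chi_1(x_i/\varsigma)=\frac12,\qquad\tau^2(x)=\frac{\varsigma^2}n\sum_i\chi_2(x_i/\varsigma).$$
The criterion is $\mathrm{RCV}(\lambda)=\tau^2(\widehat\epsilon_{-1},\dots,\widehat\epsilon_{-n})$.

We allow a deterministic lower search limit $0\le\underline\lambda_n\to0$. The proposal of KN corresponds to $\underline\lambda_n=0$. Let $\widehat\lambda$ minimize RCV over positive $\lambda\ge\underline\lambda_n$, up to an error of at most $1/n$, and set $\widehat\beta=\widehat\beta_{\widehat\lambda}$.

### 2.2 The Best Predicting Spline

Put $h=p^{-1/d}$ and $\|f\|_{\mathcal H^\alpha}^2=(2\pi)^{-d}\int(1+|\xi|^2)^\alpha|\widehat f(\xi)|^2d\xi$. We need two assumptions.

**(A1)** The grid size $p=p_n$ satisfies $\log n=o(p)$ and $p=o(n)$. For a constant $C$, we have $\operatorname{diam}(A_j)\le Ch$, $\mu_j\ge h^d/C$ and $\min_{j\ne k}|\mathbf t_j-\mathbf t_k|\ge h/C$.

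**(A2)** The $X_i$ are independent copies of a centered Gaussian Matérn field $X$ of order $r>d/2$. That is, $\operatorname{Var}\int X\,d\nu=\|\nu\|_{\mathcal H^{-r}}^2$ for finite signed measures $\nu$. The function $\beta_0\neq0$ is the restriction to $\mathcal I$ of an element of $\mathcal H^m(\mathbb R^d)$.

The case $d=r=1$ is the Ornstein–Uhlenbeck process and $d=r=2$ is Whittle's field. By Fernique's theorem, these fields satisfy the conditions of KN on the predictor, for any $\kappa\le1$ with $\kappa<r-d/2$.

The error in predicting from the grid values of a new field is $\mathcal E(\beta)=\mathbb E\{\langle X,\beta_0\rangle-\langle X,\beta\rangle_p\}^2$. Let $\beta_p^*$ be the natural thin-plate spline that minimizes $\mathcal E$.

**Proposition 1.** *Under (A1) and (A2) there is a constant $C$ such that, for all large $p$, $\|\beta_p^*\|\le C$ and $\mathcal E(\beta_p^*)\le Ch^{2r}$. Moreover, every natural thin-plate spline $\beta$ satisfies*
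$$\|\beta-\beta_p^*\|^2\le Ch^{-2r}\{\mathcal E(\beta)-\mathcal E(\beta_p^*)\}.$$

Hence any spline estimator whose error $\mathcal E$ is within a factor $1+o_{\mathbb P}(1)$ of the optimum approaches $\beta_p^*$, whatever its loss, penalty or tuning. On the grids below where $\beta_p^*$ has the wrong limit, no such estimator is consistent.

## 3 Asymptotic Properties

### 3.1 The Threshold

**(A3)** The errors are i.i.d. and independent of the predictors. Their density is even and strictly decreasing on $(0,\infty)$.

**(A4)** The function $\psi$ is odd, and it is non-decreasing and concave on $[0,\infty)$. It satisfies $0<\psi'(0)<\infty$ and $\mathbb E\psi^2(\epsilon_1)<\infty$. Moreover, $\widehat\sigma_n\xrightarrow{\mathbb P}\sigma_0\in(0,\infty)$.

These conditions cover the Huber and logistic losses with Gaussian, Student or Cauchy errors, and the square loss with errors of finite variance.

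Let $\varsigma_0$ solve $\mathbb E\chi_1(\epsilon_1/\varsigma_0)=1/2$. With $\tilde\epsilon=\epsilon_1/\varsigma_0$, the score function of the $\tau$-scale is
$$\varphi(x)=\varsigma_0\{\chi_2'(x/\varsigma_0)+\Lambda_0\chi_1'(x/\varsigma_0)\},\qquad\Lambda_0=\frac{\mathbb E\{2\chi_2(\tilde\epsilon)-\tilde\epsilon\chi_2'(\tilde\epsilon)\}}{\mathbb E\{\tilde\epsilon\chi_1'(\tilde\epsilon)\}}.\tag{5}$$
Write $\psi_0=\psi_{\sigma_0}$ and
$$a=\mathbb E\psi_0'(\epsilon_1),\quad\bar a=\mathbb E\frac{\psi_0(\epsilon_1)}{\epsilon_1},\quad c_1=\mathbb E\varphi'(\epsilon_1),\quad c_2=\mathbb E(\varphi\psi_0)(\epsilon_1),\quad c_3=\mathbb E\psi_0^2(\epsilon_1).$$
The last assumption is not needed for any of the inconsistency results.

**(A5)** $c_1c_3>2(\bar a-a)c_2$.

Assumption (A5) ensures that (4) charges enough for each degree of freedom. It always holds for the square loss, where $\bar a=a$. Consider next Gaussian errors with standard deviation $\sigma_0$ and the Huber loss with constant $1.345$, normalized so that $\psi'(0)=1$. Then $a>0.82$, $\bar a\le1$ and $c_3\ge a^2\sigma_0^2$. By the Cauchy–Schwarz inequality, (A5) holds once the Gaussian efficiency $\sigma_0^2c_1^2/\mathbb E\varphi^2(\epsilon_1)$ is at least $0.2$. The standard tuning has efficiency $0.95$.

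**Theorem 1.** *Assume (A1)–(A4) and put*
$$T_n=\frac{p^{1+2r/d}}{n}+\underline\lambda_n\,p^{2(m+r)/d}.$$

*(i) If $T_n\to0$, then $\|\widehat\beta-\beta_p^*\|\xrightarrow{\mathbb P}0$.*

*(ii) If $T_n\to\infty$ and (A5) holds, then $\|\widehat\beta-\beta_0\|_n\xrightarrow{\mathbb P}0$.*

It remains to determine when $\beta_p^*$ approaches $\beta_0$.

### 3.2 Periodic Grids

Fix distinct points $\mathbf x_1,\dots,\mathbf x_q\in\mathcal I$, and a partition of $\mathcal I$ into cells of positive volumes $\nu_1,\dots,\nu_q$ that contain them. A *periodic grid* is obtained by shrinking this pattern by a factor $N$ and repeating it $N^d$ times, so that $p=qN^d$. For $\alpha>d/2$, let $w^{(\alpha)}\in\mathbb R^q$ minimize
$$Q_\alpha(w)=\sum_{\mathbf k\in\mathbb Z^d\setminus\{0\}}\frac{|\widehat w_{\mathbf k}|^2}{|2\pi\mathbf k|^{2\alpha}},\qquad\widehat w_{\mathbf k}=\sum_{l=1}^qw_le^{-2\pi i\mathbf k\cdot\mathbf x_l},$$
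subject to $\sum_lw_l=1$. The form $Q_\alpha$ is positive definite, so the minimizer is unique. It is the optimal quadrature rule at the $\mathbf x_l$ for periodic functions of Sobolev smoothness $\alpha$.

**Theorem 2.** *Assume (A1) and (A2). On a periodic grid, $\beta_p^*$ converges weakly in $\mathcal L^2(\mathcal I)$ to $\theta\beta_0$, where*
$$\theta=\sum_{l=1}^q\frac{w_l^{(r)}w_l^{(m)}}{\nu_l}=1+\sum_{l=1}^q\frac{(w_l^{(r)}-\nu_l)(w_l^{(m)}-\nu_l)}{\nu_l}.\tag{6}$$
*If also (A3) and (A4) hold and $T_n\to0$, then*
$$\|\widehat\beta-\theta\beta_0\|_n\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\|\widehat\beta-\beta_0\|_n^2\xrightarrow{\mathbb P}(\theta-1)^2\operatorname{Var}\langle X,\beta_0\rangle .$$

The bias is an inner product of two mismatches: that of the Riemann weights with the predictor, and that of the Riemann weights with the spline. It vanishes on a regular lattice with equal weights, where $q=1$.

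**Corollary 1.**

*(i) For all $d$, $m$ and $r$ there is a pattern with cells of equal volume for which $\theta>1$.*

*(ii) Let $d=r=1$ and $m=2$. The pattern $(1/4,1/2,3/4)$ with cells of equal length has $\theta=87/80$.*

*(iii) Let $d=r=1$ and $m=2$. Every real number is the value of $\theta$ for some pattern of at most three points whose cells are intervals.*

With the Huber loss, the examples in (i) and (ii) satisfy the model assumptions behind (2). Only the condition on $\lambda$ fails. Part (iii) shows that with unequal weights the estimator can converge to $0$, or to $-\beta_0$.

A lower search limit repairs the procedure, and it can be chosen without knowing $r$.

**Corollary 2.** *Assume (A3)–(A5) and let $\underline\lambda_n=p^{-\zeta}$ with $\zeta>0$. Then $\|\widehat\beta-\beta_0\|_n\xrightarrow{\mathbb P}0$ for all designs and models satisfying (A1) and (A2) if and only if $\zeta\le1+2m/d$.*

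For cubic splines on an interval, the critical limit is $p^{-5}$.

### 3.3 General Grids

The failure does not depend on periodicity. Let $s_j$ be the natural thin-plate spline equal to one at $\mathbf t_j$ and to zero at the other knots, and put
$$D_p^2=\sum_{j=1}^p\frac{\{\langle\beta_0,s_j\rangle-\mu_j\beta_0(\mathbf t_j)\}^2}{\mu_j}.$$
A *jittered grid* has $p=N^d$ congruent cubic cells and points $(\mathbf z+U_{\mathbf z})/N$, where $\mathbf z\in\{1/2,\dots,N-1/2\}^d$. The $U_{\mathbf z}$ are uniform on $[-\delta,\delta]^d$, independent of each other and of the data.

**Theorem 3.** *Assume (A1)–(A4), $r=m$ and $T_n\to0$.*

*(i) We have $\langle\widehat\beta-\beta_0,\beta_0\rangle=D_p^2+o_{\mathbb P}(1)$. Moreover, $\|\widehat\beta-\beta_0\|_n\xrightarrow{\mathbb P}0$ if and only if $D_p\to0$.*

*(ii) For every $\delta\in(0,1/2)$ there is a $c>0$ such that, for almost every sequence of jittered grids, $\mathbb P(\|\widehat\beta-\beta_0\|_n\ge c)\to1$.*

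Part (ii) covers the usual planar thin-plate spline with Whittle's field as predictor. In that setting any fixed amount of jitter, however small, causes inconsistency for every non-zero $\beta_0$.

## 4 Concluding Remarks

In the inconsistent regime, cross-validation solves the problem it is given. The proof of Theorem 1 shows that $\mathcal E(\widehat\beta)=\mathcal E(\beta_p^*)+o_{\mathbb P}(h^{2r})$, so predictions from the same grid are accurate. The error appears when $\widehat\beta$ is interpreted as a function or applied to complete curves.

We have not treated the boundary case $T_n\asymp1$, non-Gaussian predictors, or the limit of $\beta_p^*$ on non-periodic grids when $r\ne m$. The unsmoothed $L_1$ loss lies outside Theorem 1, although Proposition 1 applies to it.

## Appendix: Proofs

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $p$, $K$ or $\lambda$, and $p$ is assumed large. We write $s=m+r$, and $|\cdot|$ is the Euclidean norm.

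### A.1 Auxiliary Results on Discrete Norms

For $\alpha\in\{r,m\}$ and $y\in\mathbb R^p$, let $S_\alpha y$ be the interpolant of least $\mathcal H^\alpha$-norm. Put
$$|y|_\alpha=\|S_\alpha y\|_{\mathcal H^\alpha},\qquad|y|_{-\alpha}=\Big\|\sum_j\mu_jy_j\delta_{\mathbf t_j}\Big\|_{\mathcal H^{-\alpha}}.$$
These norms are dual with respect to $\langle\cdot,\cdot\rangle_p$. Let $[f]_\alpha$ be the Sobolev–Slobodeckij semi-norm on $\mathcal I$. Estimates of the following kind are standard in scattered data approximation (Utreras, 1988; Narcowich, Ward and Wendland, 2005).

**Lemma 1.** *Under (A1) there is a $c_0>0$ such that the following hold for $\alpha\in\{r,m\}$ and $1\le K\le c_0/h$.*

*A. $|y|_\alpha\lesssim h^{-\alpha}\|y\|_p$ and $\|y\|_p\lesssim h^{-\alpha}|y|_{-\alpha}$.*

*B. $\|f\|\lesssim\|f\|_p+h^\alpha[f]_\alpha$ and $|\langle f,1\rangle-\langle f,1\rangle_p|\lesssim hK\|f\|+K^{-\alpha}[f]_\alpha$.*

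*C. There is a projection $\Pi_K$ on $\mathbb R^p$ of rank $\asymp K^d$, the same for both values of $\alpha$, such that*
$$\|\Pi_Ky\|_p+K^{-\alpha}|\Pi_Ky|_\alpha+K^\alpha|y-\Pi_Ky|_{-\alpha}\lesssim\|y\|_p.$$

*D. $\|y\|_p\lesssim K^r|y|_{-r}+K^{-m}|y|_m$ and $J_m(Sy)\asymp|y|_m$.*

*E. The eigenvalues $\gamma_1\ge\dots\ge\gamma_p$ of $|y|_{-r}^2$ relative to $J_m^2(Sy)$ satisfy $\gamma_k\asymp k^{-2s/d}$.*

*Proof.* For A, interpolate $y$ by smooth bumps with disjoint supports of radius $\asymp h$. Their sum has $\mathcal H^\alpha$-norm $\lesssim h^{-\alpha}\|y\|_p$. This follows by scaling for integer orders, and then by Hölder's inequality for the others. Duality gives the second bound.

For the rest we may take $K$ to be an integer. Split $\mathcal I$ into $K^d$ congruent cubes $\Delta$. If $F$ is a Lipschitz function on the unit cube and $F_\Delta$ is its rescaled copy on $\Delta$, then (A1) gives
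$$\Big|\sum_{\mathbf t_j\in\Delta}\mu_jF_\Delta(\mathbf t_j)-\int_\Delta F_\Delta\Big|\lesssim hK\cdot K^{-d}\{\|F\|_\infty+\operatorname{Lip}(F)\}.\tag{7}$$
For small $c_0$, the norms $\|\cdot\|$ and $\|\cdot\|_p$ are therefore equivalent on the space $\mathcal P_K$ of piecewise polynomials of degree less than $\max(r,m)$.

The Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding provide $f_K\in\mathcal P_K$ with $\sum_\Delta K^{-d}\sup_\Delta|f-f_K|^2\lesssim K^{-2\alpha}[f]_\alpha^2$. Hence
$$\|f-f_K\|+\|f-f_K\|_p\lesssim K^{-\alpha}[f]_\alpha.\tag{8}$$
Taking $K\asymp1/h$ gives the first bound in B. Applying (7) to $f_K$ gives the second.

For C, fix a non-zero $\Phi\ge0$ in $C_c^\infty(\mathcal I)$. Let $\Pi_Ky=g\sum_\Delta\Phi_\Delta$, where $g\in\mathcal P_K$ is chosen so that $y-\Pi_Ky$ is $\langle\cdot,\cdot\rangle_p$-orthogonal to $\mathcal P_K$. By (7), the rescaled linear system on each cube is within $O(hK)$ of a fixed positive definite system. So $g$ is unique and $\|g\|\lesssim\|y\|_p$. The first two bounds follow as in A. The third follows from (8), since $\langle y-\Pi_Ky,f\rangle_p=\langle y-\Pi_Ky,f-f_K\rangle_p$.

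The first part of D follows from C and $\|y\|_p^2=\langle y,\Pi_Ky\rangle_p+\langle y,y-\Pi_Ky\rangle_p$. The Sobolev embedding and the minimality of $Sy$ give $J_m(Sy)\lesssim|y|_m$. Conversely, B gives $\|Sy\|_{\mathcal H^m(\mathcal I)}\lesssim J_m(Sy)$, and the Sobolev extension theorem applies.

For E, combine C with $\|y\|_p^2\le|y|_\alpha|y|_{-\alpha}$. On the kernel of $\Pi_K$ this gives $|y|_{-r}\lesssim K^{-r}\|y\|_p\lesssim K^{-s}|y|_m$. On its range it gives the reverse inequalities. Also $\gamma_1\lesssim1$, and $\gamma_p\gtrsim h^{2s}$ by A. The min-max principle completes the proof. ∎

Parts A and B, with the minimality of the interpolants, yield
$$\|Sy\|+\|S_\alpha y\|\lesssim\|y\|_p,\qquad\|f-Sf\|\lesssim h^mI_m(f).\tag{9}$$
Define operators $V,W_\alpha:\mathcal L^2(\mathcal I)\to(\mathbb R^p,\|\cdot\|_p)$ by
$$\langle V\phi,y\rangle_p=\langle\phi,Sy\rangle,\qquad\langle W_\alpha\phi,y\rangle_p=\langle\phi,S_\alpha y\rangle .$$
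By (9) they are bounded uniformly in $p$.

Extend $\phi$ by zero and put $\mathcal E_\alpha(y;\phi)=\|\phi-\sum_j\mu_jy_j\delta_{\mathbf t_j}\|^2_{\mathcal H^{-\alpha}}$. The map $f\mapsto S_\alpha f$ is an orthogonal projection in $\mathcal H^\alpha$, and its kernel consists of the functions vanishing on the grid. Therefore
$$\mathcal E_\alpha(y;\phi)=\mathcal E_\alpha^*(\phi)+|y-W_\alpha\phi|_{-\alpha}^2,\qquad\mathcal E^*_\alpha(\phi)=\sup_{f:\,\|f\|_p=0}\frac{\langle\phi,f\rangle^2}{\|f\|_{\mathcal H^\alpha}^2}\lesssim h^{2\alpha}\|\phi\|^2,\tag{10}$$
where the last bound uses B. This is the classical link between splines, kriging and optimal quadrature (see Ritter, 2000).

Finally, the empirical covariance operator converges in norm to that of $X$, which is compact. So for random functions with $\|f_n\|=O_{\mathbb P}(1)$,
$$\langle f_n,\phi\rangle\xrightarrow{\mathbb P}0\ \text{ for all }\phi\in C_c^\infty(\mathcal I)\quad\Longrightarrow\quad\|f_n\|_n\xrightarrow{\mathbb P}0.\tag{11}$$
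By (A2), each such $\phi$ also satisfies
$$|\langle f_n,\phi\rangle|\le\|\phi\|_{\mathcal H^r}\|f_n\|_n+o_{\mathbb P}(1).\tag{12}$$

### A.2 Proof of Proposition 1

By (A2), $\mathcal E(Sy)=\mathcal E_r(y;\beta_0)$. So (10) gives $\beta_p^*=Sy^*$ with $y^*=W_r\beta_0$, and $\|y^*\|_p\lesssim1$. The first two claims follow from (9) and (10). For the third, (9) and Lemma 1A give $\|Sy-Sy^*\|\lesssim h^{-r}|y-y^*|_{-r}$, and (10) applies. ∎

### A.3 Auxiliary Results on the Criterion

Choose linear coordinates $b$ for $y\in\mathbb R^p$ in which $|y|_{-r}=|b|$ and $J_m^2(Sy)=b^\top Pb$, where $P=\operatorname{diag}(1/\gamma_k)$. Then $\langle X_i,y\rangle_p=g_i^\top b$ with $g_i\sim N(0,I_p)$. If $b^*$ corresponds to $y^*$, model (1) becomes
$$Y_i=g_i^\top b^*+e_i.$$
The difference $e_i-\epsilon_i$ is a Gaussian projection residual with variance $O(h^{2r})$. Hence the $g_i$ are independent of all the $(e_i,\epsilon_i)$.

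Let $\widehat b$ correspond to $\widehat\beta_\lambda$, and put $u=\widehat b-b^*$ and $\ell=2\lambda\widehat\sigma_n^2/a$. Define
$$H=(I+\ell P)^{-1}=\operatorname{diag}(\eta_k),\qquad B=|(I-H)b^*|,\qquad R=B^2+\frac{\operatorname{tr}H^2+\log^3p}{n}.$$
Since $2s>d$, Lemma 1E gives
$$\operatorname{tr}H\lesssim\min(p,\ell^{-d/(2s)})\lesssim1+\operatorname{tr}H^2\le nR.\tag{13}$$

Concavity of $\psi$ gives $0<a\le\bar a$. The bisquare satisfies $2\chi_2(x)\ge x\chi_2'(x)$. It follows that $\Lambda_0\ge0$, that $c_2\ge0$, and that $\varsigma^2\chi_2(x/\varsigma)$ is non-decreasing in $\varsigma$. Thus $\tau$ is non-decreasing in each $|x_i|$. By (A3), the error law is a mixture of uniform laws on $[-x,x]$ whose mixing measure has full support. So $c_1$, which is the corresponding average of $\varphi(x)/x$, is positive.

Call a random $x\in\mathbb R^n$ *close* if $n^{-1}\sum_i\min(|x_i-\epsilon_i|,1)\xrightarrow{\mathbb P}0$. The vector $(e_i-g_i^\top u)_i$ is close whenever $|u|=o_{\mathbb P}(1)$. Closeness is preserved when the coordinates are multiplied by factors tending uniformly to one. If $x$ is close and $f$ is bounded and continuous almost everywhere, then $n^{-1}\sum_i|f(x_i)-f(\epsilon_i)|\xrightarrow{\mathbb P}0$.

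In particular, the empirical versions $\varsigma(x),\Lambda(x)$ of $\varsigma_0,\Lambda_0$ are consistent for close $x$. Let $\varphi_x$ be (5) with these empirical versions. Implicit differentiation gives
$$\partial\tau^2(x)/\partial x_i=\varphi_x(x_i)/n.\tag{14}$$
No independence is required of close vectors. Hence statements about them hold uniformly over uniformly close families, such as the segment between two close vectors.

**Lemma 2.** *Let $f$ be bounded and measurable. Let $\xi_1,\dots,\xi_n$ be any random variables with $\max_i|\xi_i|=O_{\mathbb P}(1)$ and $n^{-1}\sum_i|\xi_i-f(\epsilon_i)|\xrightarrow{\mathbb P}0$. Then, in operator norm,*
$$n^{-1}\sum_i\xi_ig_ig_i^\top=\mathbb Ef(\epsilon_1)I+o_{\mathbb P}(1).$$

*Proof.* For $\xi_i=f(\epsilon_i)$ this is the concentration of sub-Gaussian sample covariance matrices with $p=o(n)$ (Vershynin, 2018, Section 4.6), applied to the positive and negative parts of $f$.

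Now fix $\delta>0$. The indices with $|\xi_i-f(\epsilon_i)|\le\delta$ contribute an error $O_{\mathbb P}(\delta)$. With probability tending to one, at most $\delta n$ indices remain. A standard Gaussian $k\times p$ matrix has norm above $\sqrt k+\sqrt p+t$ with probability at most $e^{-t^2/2}$. A union bound therefore gives, with probability tending to one,
$$\max_{|A|\le\delta n}\Big\|n^{-1}\sum_{i\in A}g_ig_i^\top\Big\|\lesssim\delta\log(e/\delta)+p/n.$$
Let $\delta\to0$. ∎

Write $Z[f]=n^{-1}\sum_if(e_i)g_i$. The next lemma uses the ordering of the $\eta_k$, in the spirit of Li (1986) and Kneip (1994).

**Lemma 3.** *For $f,\tilde f\in\{\psi_0,\varphi\}$ and $j\in\{1,2\}$, uniformly in $\ell>0$,*
$$Z[f]^\top H^jZ[\tilde f]=\mathbb E(f\tilde f)(\epsilon_1)\frac{\operatorname{tr}H^j}n+o_{\mathbb P}(R),\qquad Z[f]^\top H^{j-1}(I-H)b^*=o_{\mathbb P}(R).$$
*Let $D$ be $Z[\psi_{\widehat\sigma_n}]-Z[\psi_0]$, or $Z[\varphi_x]-Z[\varphi]$ with $x$ close. Then, uniformly in $\ell$,*
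$$|H^{1/2}D|^2+|D^\top(I-H)b^*|=o_{\mathbb P}(R).$$

*Proof.* Let $(\xi_k,\xi_k')$ be i.i.d. pairs of jointly Gaussian standard variables with correlation $\varrho$. By Doob's inequality on dyadic blocks,
$$M=\sup_kk^{-2/3}\Big|\sum_{i\le k}(\xi_i\xi_i'-\varrho)\Big|$$
has expectation bounded uniformly in $\varrho$. Summation by parts, Hölder's inequality and (13) give
$$|\xi^\top H^j\xi'-\varrho\operatorname{tr}H^j|\le M(\operatorname{tr}H^j)^{2/3}\lesssim M\,nR/\log p.$$

Next suppose $b^*\ne0$, and regard the unit vector $v$ in the direction of $H^{j-1}(I-H)b^*$ as a function of $\log\ell$. The logarithmic derivative of $\eta_k^{j-1}(1-\eta_k)$ is $j\eta_k-j+1$. So $v$ has speed at most $2(\eta_1-\eta_p)$, and its path has length at most $2\log(\gamma_1/\gamma_p)\lesssim\log p$. Thus $\mathbb E\sup_\ell|\xi^\top v|\lesssim\log p$, while $Bn^{-1/2}\log p\le R/\sqrt{\log p}$.

Given $e$, the coordinate pairs of $\sqrt n(Z[f],Z[\tilde f])$ are i.i.d. centered Gaussian. Their covariance $n^{-1}\sum_i(f\tilde f)(e_i)$ tends to $\mathbb E(f\tilde f)(\epsilon_1)$, since $f$ and $\tilde f$ are Lipschitz. This proves the first assertion.

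The same bounds show that the norm
$$\mathcal N(z)=\sup_\ell\{R^{-1/2}|H^{1/2}z|+R^{-1}|z^\top(I-H)b^*|\}$$
satisfies $\mathbb E\{\mathcal N(Z[f])\mid e\}\lesssim\{n^{-1}\sum_if^2(e_i)\}^{1/2}$ for every $f$. By concavity, $|\partial_\sigma\psi_\sigma|\lesssim|\psi|$ for $\sigma$ near $\sigma_0$. Hence
$$\sup_{|\sigma-\sigma_0|\le\delta}\mathcal N(Z[\psi_\sigma]-Z[\psi_0])\le\int_{\sigma_0-\delta}^{\sigma_0+\delta}\mathcal N(Z[\partial_\sigma\psi_\sigma])\,d\sigma=O_{\mathbb P}(\delta).$$
The functions $\varsigma\chi_j'(\cdot/\varsigma)$ have bounded derivatives in $\varsigma$, so the same argument applies to them. Since $\varphi_x$ is affine in $\Lambda(x)$, the second assertion follows. ∎

**Lemma 4.** *Assume (A1)–(A4) and let $\lambda$ be any random sequence.*

*A. If $B=o_{\mathbb P}(1)$, or if $\mathrm{RCV}(\lambda)\le\tau^2(e)+o_{\mathbb P}(1)$, then $|u|=o_{\mathbb P}(1)$.*

*B. If $|u|=o_{\mathbb P}(1)$, then $\widehat b=Hb^*+H^{1/2}v$ with $|u|^2+|v|^2=O_{\mathbb P}(R)$. Moreover, for some random $\vartheta\in[0,1]$,*
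$$\mathrm{RCV}(\lambda)-\tau^2(e)=\frac{c_1}2B^2+\frac{c_1c_3-2\vartheta(\bar a-a)c_2}{2a^2}\,\frac{\operatorname{tr}H^2}n+o_{\mathbb P}(R).\tag{15}$$

*Proof.* ***Step 1: Linearization.*** Multiply (3) by $\widehat\sigma_n^2$. The function $\psi'$ is bounded and continuous almost everywhere, so Lemma 2 applies to the difference quotients of $\psi_{\widehat\sigma_n}$. The gradient at $b$ is therefore
$$aH^{-1}(b-Hb^*)-Z[\psi_{\widehat\sigma_n}]+E_b(b-b^*),\tag{16}$$
where $\sup_{|b-b^*|\le\delta_n}\|E_b\|=o_{\mathbb P}(1)$ for every $\delta_n\to0$.

Letting $\ell\to0$ in Lemma 3 shows that $|Z[\psi_{\widehat\sigma_n}]|^2=O_{\mathbb P}(p/n)$. If $B=o_{\mathbb P}(1)$, choose $\delta_n\to0$ with $B+\sqrt{p/n}=o_{\mathbb P}(\delta_n)$. On the sphere $|b-Hb^*|=\delta_n$, the inner product of (16) with $b-Hb^*$ is at least $\{a-o_{\mathbb P}(1)\}\delta_n^2$. By convexity, $\widehat b$ lies inside this sphere with probability tending to one. This proves the first case of A.

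***Step 2: Localization by the criterion.*** The sets $\{(e,g):|e-g^\top u|\le x\}$ have VC dimension $O(p)$. Their empirical frequencies therefore converge uniformly at rate $\sqrt{p/n}$ (Vershynin, 2018, Section 8.3). So, uniformly in $u$,
$$\frac1n\sum_i\chi_j\Big(\frac{e_i-g_i^\top u}{\varsigma_0}\Big)=\mathbb E\chi_j\Big(\frac{\epsilon_1+G_u}{\varsigma_0}\Big)+o_{\mathbb P}(1),$$
where $G_u$ is an independent centered Gaussian variable of variance at least $|u|^2$. By (A3), the expectation is strictly increasing in this variance.

Fix $\delta>0$. With probability tending to one, all residual vectors with $|u|\ge\delta$ thus have M-scale at least $\varsigma_0$. By monotonicity of $\varsigma^2\chi_2(x/\varsigma)$, their squared $\tau$-scale is at least $\tau^2(e)+c_\delta$, for some $c_\delta>0$. Since $\mathrm{RCV}(\lambda)\ge\tau^2(\widehat\epsilon)$, the second case of A follows.

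***Step 3: The ordinary residuals.*** Now let $|u|=o_{\mathbb P}(1)$. Setting (16) to zero gives
$$u=-(I-H)b^*+a^{-1}H(Z[\psi_{\widehat\sigma_n}]-E_{\widehat b}u).$$
Lemma 3 and (13) first give $|u|^2=O_{\mathbb P}(R)$, and then
$$u=-(I-H)b^*+a^{-1}HZ[\psi_0]+H^{1/2}v',\qquad|v'|^2=o_{\mathbb P}(R).$$
This proves the representation in B. A further application of Lemma 3 gives, for close $x$,
$$|u|^2=B^2+\frac{c_3\operatorname{tr}H^2}{a^2n}+o_{\mathbb P}(R),\qquad Z[\varphi_x]^\top u=\frac{c_2\operatorname{tr}H}{an}+o_{\mathbb P}(R).$$
Integrate (14) along $x(t)=(e_i-tg_i^\top u)_i$, and apply Lemma 2 to the difference quotients of $\varphi_{x(t)}$. We obtain
$$\begin{aligned}\tau^2(\widehat\epsilon)-\tau^2(e)&=-\int_0^1Z[\varphi_{x(t)}]^\top u\,dt+\frac{c_1+o_{\mathbb P}(1)}2|u|^2\\&=\frac{c_1}2B^2+\frac{c_1c_3\operatorname{tr}H^2}{2a^2n}-\frac{c_2\operatorname{tr}H}{an}+o_{\mathbb P}(R).\end{aligned}\tag{17}$$

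***Step 4: The leave-one-out correction.*** Put $A=n^{-1}\sum_i\omega_ig_ig_i^\top+a\ell P$, so that $L_i=\omega_ig_i^\top A^{-1}g_i/n$. By Lemma 2, $A=\bar aI+a\ell P+o_{\mathbb P}(1)$. Since $\log n=o(p)$, we have $\max_i|g_i|^2=O_{\mathbb P}(p)$ and hence $\max_iL_i=O_{\mathbb P}(p/n)$.

Let $\bar\varphi_i$ be the average of $\varphi_x(x_i)$ over the segment from $\widehat\epsilon$ to $(\widehat\epsilon_{-i})_i$, and put $\xi_i=\bar\varphi_i\psi_{\widehat\sigma_n}(\widehat\epsilon_i)/(1-L_i)$. As the $\chi_j'$ have compact support, the $\xi_i$ satisfy Lemma 2 with $f=\varphi\psi_0$. By (14),
$$\mathrm{RCV}(\lambda)-\tau^2(\widehat\epsilon)=\frac1n\operatorname{tr}\Big(A^{-1}\frac1n\sum_i\xi_ig_ig_i^\top\Big)=\frac{c_2+o_{\mathbb P}(1)}n\sum_k\frac{\eta_k}{a+(\bar a-a)\eta_k}.\tag{18}$$
The $k$th summand lies between $\eta_k/a-(\bar a-a)\eta_k^2/a^2$ and $\eta_k/a$. Adding (17) and (18) proves (15). ∎

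### A.4 Proof of Theorem 1

The vector $Hb^*$ minimizes $|b-b^*|^2+\ell b^\top Pb$. Hence, for every $y\in\mathbb R^p$,
$$B^2+\ell\,|P^{1/2}Hb^*|^2\le|y-y^*|_{-r}^2+\ell J_m^2(Sy).\tag{19}$$

***Part (i).*** Since $\operatorname{tr}H^2\le p$, (15) implies
$$\mathrm{RCV}(\lambda)-\tau^2(e)=\{c_1/2+o_{\mathbb P}(1)\}B^2+O_{\mathbb P}(p/n).\tag{20}$$
This remains true without the factor $n$ in (4), since the left side of (18) is then still $O_{\mathbb P}(p/n)$.

The condition $T_n\to0$ says that $p/n=o(h^{2r})$ and $\underline\lambda_n=o(h^{2s})$. Choose an admissible $\lambda^\circ=o(h^{2s})$. By (19) with $y=y^*$ and Lemma 1, parts A and D, we have $B^2=o_{\mathbb P}(h^{2r})$ at $\lambda^\circ$. Lemma 4A and (20) give
$$\mathrm{RCV}(\widehat\lambda)\le\mathrm{RCV}(\lambda^\circ)+1/n\le\tau^2(e)+o_{\mathbb P}(h^{2r}).$$
So Lemma 4 applies at $\widehat\lambda$. There (20) gives $B^2=o_{\mathbb P}(h^{2r})$, and therefore
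$$\mathcal E(\widehat\beta)-\mathcal E(\beta_p^*)=|u|^2=O_{\mathbb P}(R)=o_{\mathbb P}(h^{2r}).$$
Proposition 1 completes the proof.

***Part (ii).*** Put $K=\min\{n^{1/(2r+d)},\underline\lambda_n^{-1/(2s)}\}$. Then $K\to\infty$, and $T_n\to\infty$ says that $hK\to0$. With $y^\circ=\Pi_Ky^*$, Lemma 1C bounds the right side of (19) by a multiple of $K^{-2r}+\ell K^{2m}$.

The value $\lambda^\circ=K^{-2s}$ is admissible, and $(K^d+\log^3p)/n\lesssim K^{-2r}$. So (13) gives $R=O_{\mathbb P}(K^{-2r})$ at $\lambda^\circ$. As before, Lemma 4 applies first at $\lambda^\circ$ and then at $\widehat\lambda$. Under (A5), both coefficients in (15) are positive and bounded away from zero. Hence $R=O_{\mathbb P}(K^{-2r})$ at $\widehat\lambda$ too.

At $\widehat\lambda$ we also have $1/\ell=O_{\mathbb P}(K^{2s})$. If $K=\underline\lambda_n^{-1/(2s)}$, this is immediate. Otherwise $nR=O_{\mathbb P}(K^d)=o_{\mathbb P}(p)$, and it follows from (13). Since $\ell PH=I-H$, Lemma 4B and (19) now give
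$$J_m^2(\widehat\beta)\lesssim K^{2m}+\ell^{-1}(K^{-2r}+|v|^2)=O_{\mathbb P}(K^{2m}).$$
Let $\widehat y$ be the vector of grid values of $\widehat\beta$. We have $|\widehat y-y^\circ|_{-r}=O_{\mathbb P}(K^{-r})$ and $|\widehat y-y^\circ|_m=O_{\mathbb P}(K^m)$. Lemma 1D and (9) yield $\|\widehat\beta\|=O_{\mathbb P}(1)$.

Fix $\phi\in C_c^\infty(\mathcal I)$. Apply Lemma 1B to $\phi\widehat\beta$, with $\alpha=m$ and $\sqrt{K/h}$ in place of $K$. This gives
$$\langle\widehat\beta,\phi\rangle-\langle\widehat\beta,\phi\rangle_p=O_{\mathbb P}(\sqrt{hK})=o_{\mathbb P}(1).$$
Also, by (10),
$$|\langle\widehat\beta,\phi\rangle_p-\langle\beta_0,\phi\rangle|^2\le\|\phi\|_{\mathcal H^r}^2\{\mathcal E_r^*(\beta_0)+|u|^2\}=o_{\mathbb P}(1).$$
The result follows from (11). ∎

### A.5 Proof of Theorem 2

***Step 1.*** We show that on every grid satisfying (A1),
$$\|V\phi-W_m\phi\|_p\to0\qquad\text{for all }\phi\in\mathcal L^2(\mathcal I).\tag{21}$$
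By uniform boundedness we may assume $\phi\in C_c^\infty(\mathcal I)$. Take $\Phi\in C_c^\infty(\mathcal I)$ with $0\le\Phi\le1$ and $\Phi\phi=\phi$.

For $f\in\mathcal H^m$, the function $f_0=f-Sf$ vanishes on the grid and satisfies $I_m(f_0)\le\|f\|_{\mathcal H^m}$. Lemma 1B and the interpolation inequality give $\|f_0\|_{\mathcal H^{m-1}(\mathcal I)}\lesssim hI_m(f_0)$. By Leibniz's rule, $\|\Phi f_0\|_{\mathcal H^m}\le(1+Ch)\|f\|_{\mathcal H^m}$.

Since $\langle\phi,f\rangle-\langle V\phi,f\rangle_p=\langle\phi,\Phi f_0\rangle$, it follows that $\mathcal E_m(V\phi;\phi)\le(1+Ch)^2\mathcal E_m^*(\phi)$. By (10), $|V\phi-W_m\phi|_{-m}^2\lesssim h^{2m+1}$. Lemma 1A gives (21).

***Step 2.*** Let $\phi\in C_c^\infty(\mathcal I)$ and $t\in\mathbb R$. Let $F=\sum_{\mathbf k\ne0}F_{\mathbf k}e^{2\pi i\mathbf k\cdot\mathbf x}$ be a periodic distribution with $\|F\|_{(t)}^2=\sum_{\mathbf k\neq0}|2\pi\mathbf k|^{2t}|F_{\mathbf k}|^2<\infty$. We claim that
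$$N^{-t}\|\phi\,F(N\cdot)\|_{\mathcal H^t}\to\|\phi\|\,\|F\|_{(t)}.\tag{22}$$
If $F$ is a trigonometric polynomial, the Fourier transform of $\phi F(N\cdot)$ is the finite sum $\sum F_{\mathbf k}\widehat\phi(\xi-2\pi N\mathbf k)$. Then (22) follows from the rapid decay of $\widehat\phi$.

Multiplication by $\phi$ is bounded from the periodic Sobolev space of order $t$ to $\mathcal H^t(\mathbb R^d)$. So the left side of (22) is at most $C\|F\|_{(t)}$, uniformly in $N$. The general case follows by approximation.

***Step 3.*** We identify $W_\alpha\phi$ using an oscillating test function, a device from homogenization (see Allaire, 1992). Related Fourier calculations for regular lattices appear in Stein (1995).

Let $\alpha\in\{r,m\}$, $w=w^{(\alpha)}$, $Q=Q_\alpha(w)$ and $0\ne\phi\in C_c^\infty(\mathcal I)$. At each copy $\mathbf t_j$ of $\mathbf x_l$, set $y_j=\phi(\mathbf t_j)w_l/\nu_l$. Poisson summation gives
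$$\sum_j\mu_jy_j\delta_{\mathbf t_j}-\phi=\phi\sum_{\mathbf k\ne0}\widehat w_{\mathbf k}e^{2\pi iN\mathbf k\cdot\mathbf t}.$$
By (22) with $t=-\alpha$, $N^{2\alpha}\mathcal E_\alpha(y;\phi)\to Q\|\phi\|^2$.

The Lagrange conditions for $w$ say that
$$F(\mathbf x)=\sum_{\mathbf k\ne0}|2\pi\mathbf k|^{-2\alpha}\widehat w_{\mathbf k}e^{2\pi i\mathbf k\cdot\mathbf x}$$
takes the same value at all the $\mathbf x_l$. That value is $\sum_lw_lF(\mathbf x_l)=Q$. Hence $f=\phi\{Q-F(N\cdot)\}$ vanishes on the grid. We have $\langle\phi,f\rangle\to Q\|\phi\|^2$, and (22) with $t=\alpha$ gives $N^{-2\alpha}\|f\|_{\mathcal H^\alpha}^2\to Q\|\phi\|^2$.

Using $f$ in (10) shows that $\liminf N^{2\alpha}\mathcal E_\alpha^*(\phi)\ge Q\|\phi\|^2$. Thus $|y-W_\alpha\phi|_{-\alpha}=o(h^\alpha)$, and Lemma 1A gives $\|y-W_\alpha\phi\|_p\to0$.

***Step 4.*** For $\beta,\phi\in C_c^\infty(\mathcal I)$, Steps 1 and 3 and the convergence of Riemann sums give
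$$\langle SW_r\beta,\phi\rangle=\langle W_r\beta,V\phi\rangle_p\to\sum_l\frac{w_l^{(r)}w_l^{(m)}}{\nu_l}\,\langle\beta,\phi\rangle .$$
The operators $SW_r$ are uniformly bounded, so this extends to all $\beta,\phi\in\mathcal L^2(\mathcal I)$. Taking $\beta=\beta_0$ proves the weak convergence. The remaining claims follow from Theorem 1(i), (11) and the law of large numbers. ∎

### A.6 Proofs of Corollaries 1 and 2

For a two-point pattern, $Q_\alpha$ is symmetric in $(w_1,w_2)$. Hence $w^{(\alpha)}=(1/2,1/2)$ and $\theta=1/(4\nu_1\nu_2)$, which takes every value in $[1,\infty)$.

For Corollary 1(i), take three points with first coordinates $\delta$, $1/2$ and $1-\delta$, and all other coordinates equal to $1/2$. Let the cells be three equal slabs. By symmetry $w_1^{(\alpha)}=w_3^{(\alpha)}$, so (6) becomes
$$\theta=1+\tfrac92\big(w_2^{(r)}-\tfrac13\big)\big(w_2^{(m)}-\tfrac13\big).\tag{23}$$
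On symmetric weights, $Q_\alpha$ is a quadratic in $w_2$ whose coefficients are continuous in $\delta$. At $\delta=0$ the outer points coincide on the torus, and the quadratic is strictly convex with minimizer $1/2$. Hence $\theta\to9/8$ as $\delta\to0$, and any small fixed $\delta>0$ will do.

For (ii) and (iii), take three points on the circle with gaps proportional to $1,1,L$. The rules $w^{(1)}$ and $w^{(2)}$ integrate the periodic linear and cubic spline interpolants. Thus $w_2^{(1)}=1/(L+2)$.

Rescale the period to $L+2$, and consider the cubic spline equal to one at the middle knot and to zero at the other two. Its second derivatives, $M_0$ at the middle knot and $M_1$ at the others, solve
$$2M_0+M_1=-6,\qquad M_0+(2+3L)M_1=6.$$
Its integral over a period is $1-(M_0+M_1+L^3M_1)/12$. Dividing by $L+2$ gives
$$w_2^{(2)}=\frac12-\frac{L^2}{2+4L}.$$

For $L=2$ we have $w_2^{(1)}=1/4$ and $w_2^{(2)}=1/10$, and (23) gives $\theta=87/80$. For the pattern $(3/8,1/2,5/8)$ we have $L=6$, $w_2^{(1)}=1/8$ and $w_2^{(2)}=-23/26$. With a centered middle cell of length $\nu\in(0,1/8]$,
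$$\theta=\frac1{208}\Big(\frac{343}{1-\nu}-\frac{23}\nu\Big),$$
which takes every value in $(-\infty,1]$. This proves Corollary 1.

If $\zeta\le1+2m/d$, then $\zeta<2(m+r)/d$ for every $r>d/2$. So $T_n\to\infty$ and Theorem 1(ii) applies. Otherwise, choose $r>d/2$ with $2(m+r)/d<\zeta$, the pattern of Corollary 1(i), and $n\asymp p^{2+2r/d}$. Then $T_n\to0$, and Theorem 2 gives inconsistency. This proves Corollary 2. ∎

### A.7 Proof of Theorem 3

***Part (i).*** Note that $D_p=\|V\beta_0-\beta_0\|_p$. By (9), $\langle V\beta_0,\beta_0\rangle_p=\langle\beta_0,S\beta_0\rangle\to\|\beta_0\|^2$, and also $\|\beta_0\|_p\to\|\beta_0\|$. Together with (21), this gives
$$\langle\beta_p^*,\beta_0\rangle=\langle W_m\beta_0,V\beta_0\rangle_p=\|V\beta_0\|_p^2+o(1)=\|\beta_0\|^2+D_p^2+o(1).$$
Theorem 1(i) yields the stated identity.

If $D_p\to0$, then (9) and (21) give $\|\beta_p^*-\beta_0\|\to0$, so $\widehat\beta$ is consistent. Suppose instead that $D_p^2\ge c>0$ along a subsequence. With probability tending to one, $\|\widehat\beta\|$ is bounded by a constant. So a fixed $\phi\in C_c^\infty(\mathcal I)$ close enough to $\beta_0$ in $\mathcal L^2(\mathcal I)$ satisfies $\langle\widehat\beta-\beta_0,\phi\rangle\ge c/2$ with probability tending to one. By (12), $\|\widehat\beta-\beta_0\|_n$ stays away from zero along this subsequence.

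***Part (ii).*** It suffices to bound $\liminf D_p$ below by a positive constant, almost surely. For every $f\in\mathcal H^m$, (9) gives
$$\langle\beta_0,f\rangle_p-\langle\beta_0,f\rangle=\langle\beta_0-V\beta_0,f\rangle_p+\langle\beta_0,Sf-f\rangle\le D_p\|f\|_p+Ch^mI_m(f),\tag{24}$$
where $C$ does not depend on $f$ or on the realized grid.

Take $G_0\in C_c^\infty((-2,2)^d)$ with $G_0(\mathbf x)=x_1$ on $[-1,1]^d$, and put
$$G(\mathbf x)=\frac1k\sum_{i=1}^k2^iG_0(2^{-i}\mathbf x).$$
Then $G(\mathbf x)=x_1$ on $[-1,1]^d$. Since $m\ge2$, the $m$th derivatives of the summands live on disjoint shells. Since $2m\ge d+2$, scaling gives $I_m^2(G)\le I_m^2(G_0)/k$.

Apply (24) to
$$f(\mathbf t)=\sum_{\mathbf z}U_{\mathbf z,1}\,\beta_0(\mathbf z/N)\,G(N\mathbf t-\mathbf z),$$
which is bounded by a constant $C_k$. Put $v=\delta^2\|\beta_0\|^2/3$. The $U_{\mathbf z,1}$ are independent and centered, so only diagonal terms contribute to the expectations
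$$\mathbb E\langle\beta_0,f\rangle=0,\qquad\mathbb E\langle\beta_0,f\rangle_p\to v,\qquad\mathbb E\,h^{2m}I_m^2(f)\to vI_m^2(G).$$
For fixed $k$, each of these three random variables changes by $O(1/p)$ when one $U_{\mathbf z}$ is changed. By McDiarmid's inequality and the Borel–Cantelli lemma, they converge almost surely to the same limits. Hence, almost surely,
$$v\le C_k\liminf D_p+C\{vI_m^2(G_0)/k\}^{1/2}.$$
Choose $k$ so large that the last term is at most $v/2$. Then $\liminf D_p\ge v/(2C_k)$, and the argument of part (i) completes the proof. ∎
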